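# Polynomial Approximation Determines the Complexity of Single-probe Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-probe methods for finite-sum coupled compositional optimization (FCCO) draw one of $m$ blocks at random and see one sample from it. The best known method finds an $\epsilon$-stationary point with $O(m\epsilon^{-3})$ probes, and the factor $m$ was recently claimed to disappear when the outer gradient is linear. How does the optimal cost depend on the outer function $f$? We prove upper and lower bounds for every smooth $f$, both given by one formula in the errors of best polynomial approximation of $f'$. For a polynomial of degree $k$, the complexity is $\Theta(\epsilon^{-3}+m^{1-1/k}\epsilon^{-1-2/k})$. A linear outer gradient therefore costs $\Theta(\epsilon^{-3}+\sqrt m\,\epsilon^{-2})$, and the factor $m$ cannot be removed entirely. For every analytic $f$, a new estimator improves $O(m\epsilon^{-3})$ to $\widetilde O(\epsilon^{-3}+m\epsilon^{-1})$, which is optimal for the logarithm and the exponential. For the squared hinge and $m\ge\epsilon^{-2}$, the rate $m\epsilon^{-3}$ is optimal up to logarithms. The lower bounds cover all randomized single-probe algorithms.

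## 1 Introduction

We study the FCCO problem

$$
\min_{w\in\mathbb R^d}F(w):=h(w)+\frac1m\sum_{i=1}^m f_i(g_i(w)).\tag{1}
$$

The outer functions $f_i$ are known, while $g_i$ and $h$ are available through unbiased samples. The term $h$ is an ordinary expected loss, as in AUC maximization. It can be absorbed into the sum by appending it to each $g_i$ as an extra coordinate.

Single-probe methods draw a block $i$ uniformly and evaluate one sample of it. Since one sample does not give an unbiased gradient, they combine it with information left by earlier visits to that block. SOX (Wang and Yang, 2022) does so with a moving average and needs $O(m\epsilon^{-4})$ probes. The MSVR estimator (Jiang et al., 2022, 2026) reduces this to $O(m\epsilon^{-3})$.

Jiang et al. (2026) also observed that the shape of the outer function should matter. For linear $\nabla f_i$, they stated rates with no dependence on $m$. Their observation raises a general question: *for a given outer function, what is the optimal number of probes?*

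The answer comes from approximation theory. Normalize the inner values to lie in the unit ball. For $k\ge2$ and $0<\rho\le2$, define

$$
E_k(\rho)=\max_i\ \min_{\deg P\le k-2}\ \max_{\|u\|\le\rho}\|\nabla f_i(u)-P(u)\|,
$$

$$
\Lambda_\rho(m,\epsilon)=\frac m\epsilon\ \max_{k\ge2:\ E_k(\rho)\ge\epsilon}\ k^2\left(\frac{E_k(\rho)^2}{m\epsilon^2}\right)^{1/k}.\tag{2}
$$

An empty maximum is zero. Our contributions are as follows.

- We build an estimator that tracks a *polynomial* of each inner value without the bias of a plug-in estimate. For $m\ge\epsilon^{-2}$ and any $\rho>1$, it gives complexity $\widetilde O(\epsilon^{-3}+\Lambda_\rho(m,\epsilon/8))$ (Theorem 1).
- For **every** fixed scalar outer function, $m\ge\epsilon^{-2}$ and any $\rho<1$, we prove the lower bound $\widetilde\Omega(\epsilon^{-3}+\Lambda_\rho(m,\widetilde O(\epsilon)))$ (Theorem 2). Thus (2) describes the complexity up to logarithmic factors in cost and accuracy, and an arbitrarily small change of interval.
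- We deduce the optimal rates in Table 1 (Theorem 3). For polynomials there is no logarithmic gap.
- We disprove the $m$-independent non-convex rates stated for linear $\nabla f_i$ (Proposition 1).

**Table 1.** Single-probe complexity, with $m$ at most polynomial in $1/\epsilon$. The last two rows assume $m\ge\epsilon^{-2}$.

| Outer function | Jiang et al. (2026) | This paper |
|---|---|---|
| Quadratic (linear gradient) | $O(\epsilon^{-3})$, disproved here | $\Theta(\epsilon^{-3}+\sqrt m\,\epsilon^{-2})$ |
| Polynomial of degree $k$ | $O(m\epsilon^{-3})$ | $\Theta(\epsilon^{-3}+m^{1-1/k}\epsilon^{-1-2/k})$ |
| Logarithm, exponential | $O(m\epsilon^{-3})$ | $\widetilde\Theta(\epsilon^{-3}+m\epsilon^{-1})$ |
| $u_+^s$, with $s$ even | $O(m\epsilon^{-3})$ | $\widetilde\Theta(m\epsilon^{-1-2/(s-1)})$ |
| Squared hinge | $O(m\epsilon^{-3})$ | $\widetilde\Theta(m\epsilon^{-3})$ |

## 2 Related Work

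### 2.1 Coupled and Conditional Optimization

**FCCO.** The closest work is Jiang et al. (2022, 2026), discussed above. Wang and Yang (2025) prove lower bounds for convex FCCO within a class of block-coordinate schemes, using specially chosen outer functions. Our lower bound treats each outer function and places no restriction on the update rule.

**Repeated conditional samples.** When many samples of the same block can be requested, the bias can be reduced by multilevel Monte Carlo (Hu et al., 2021; Şen et al., 2026) or extrapolation (He and Kasiviswanathan, 2023). That oracle is stronger than ours. For example, two independent samples of a block make a quadratic outer function no harder than ordinary stochastic optimization.

**One conditional sample.** The absence of a second sample is known as the double sampling problem (Baird, 1995). Zhu and Ying (2020) address it through slowly varying dynamics, and Smith and Ruszczyński (2026) through a parametric model of the conditional mean. We assume no relation between blocks.

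### 2.2 Polynomial Approximation and Lower Bound Techniques

Estimating a polynomial approximation without bias, and proving optimality by moment matching, is a standard method in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). The exponent $1-1/k$ has a static counterpart in Rényi entropy estimation (Acharya et al., 2017). The new difficulty here is that the quantities being estimated move along a path chosen from the same data.

Our outer loop is SPIDER (Fang et al., 2018). The hard instance uses a chain of hidden directions, following Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) hide such directions in weakly biased tables and add up their information costs stage by stage, and we use the same accounting. In our instance the direction is hidden in the *correlation* between a block's value and its Jacobian.

## 3 Polar-form Estimator

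This section concerns one block $g=g_i$ satisfying the assumptions of Section 4.1. We fix a deterministic path $w_0,\dots,w_I$ whose steps have length at most $\eta=1/I$.

### 3.1 The Proposed Tracker

A *tracker of intensity $\mu$* receives independent sets of samples $\Xi_0,\Xi_1,\dots$. The size of $\Xi_0$ is Poisson with mean $\mu$, and each later size is Poisson with mean $\eta\mu$. The tracker computes

$$
\begin{aligned}
u_0&=\frac1\mu\sum_{\xi\in\Xi_0}g(w_0;\xi),\qquad V_0=\frac1\mu\sum_{\xi\in\Xi_0}\nabla g(w_0;\xi),\\
V_t&=V_{t-1}+\frac1{\eta\mu}\sum_{\xi\in\Xi_t}\big(\nabla g(w_t;\xi)-\nabla g(w_{t-1};\xi)\big),\\
u_t&=u_{t-1}+V_t(w_t-w_{t-1}).
\end{aligned}\tag{3}
$$

The factor $1/(\eta\mu)$ plays the role of the enlarged correction in MSVR, and the last line resembles its single-point variant. Here the correction is applied to the Jacobian, which is then integrated along the path.

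**Lemma 1.** *The mean $\bar u_t=\mathbb E u_t$ does not depend on $\mu$, and*

$$
\|\bar u_t-g(w_t)\|\le\frac\eta2,\qquad \mathbb E\|u_t-\bar u_t\|^2\le\frac{10}\mu,\qquad \mathbb E\|u_t-u_{t-1}\|^2\le\eta^2\Big(1+\frac3\mu\Big).
$$

**Remark:** Correcting the value directly would give order $\eta/\mu$ in the last bound. The additional factor $\eta$ is what permits variance reduction of the gradient at no further cost.

### 3.2 Tracking a Polynomial of the Inner Value

A polynomial map $P$ of degree at most $n$ has a unique *polar form* $\mathcal P(u^1,\dots,u^n)$. This map is symmetric, affine in each argument, and satisfies $\mathcal P(u,\dots,u)=P(u)$.

A *group of intensity $\mu$* consists of $n$ independent trackers of intensity $\mu/n$. Its estimate is

$$
\widehat P_t=\mathcal P(u_t^1,\dots,u_t^n).
$$

**Lemma 2.** *Let $x=60/\mu$ and $D_j=\sup_{\|u\|\le1+\eta}\|D^jP(u)\|$. Then $\mathbb E\widehat P_t=P(\bar u_t)$, and*

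$$
\mathbb E\|\widehat P_t\|^2\le\sum_{j=0}^n\frac{D_j^2x^j}{j!},\qquad
\mathbb E\|\widehat P_t-\widehat P_{t-1}\|^2\le\eta^2(1+nx)\sum_{j=0}^{n-1}\frac{D_{j+1}^2x^j}{j!}.
$$

**Remark:** The intensity affects only the variance. It may be far below one, so that most blocks are never visited. Averaging over blocks then reduces the error, although no individual block is tracked accurately.

## 4 Polar-form Estimator for Non-convex FCCO

### 4.1 Notations and Assumptions

Let $g_i:\mathbb R^d\to\mathbb R^p$ have Jacobian $\nabla g_i$, and let $\mathbb B_\rho$ be the closed ball of radius $\rho$ in $\mathbb R^p$. Matrices and multilinear maps carry operator norms. Constants $c,C>0$ may depend on $p$ and $\rho$, and $\epsilon$ is below a sufficiently small such constant.

**Definition 1.** In a *probe*, the oracle draws a uniform block $i$ and a sample $\xi$ of that block, independently of the past. The algorithm sees $i$, names two points, and receives $g_i(\cdot;\xi)$, $\nabla g_i(\cdot;\xi)$ and $\nabla h(\cdot;\xi)$ at both. The sample cannot be queried again.

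This is the access used by an iteration of MSVRM-v1 or MSVRM-v2 with one sampled block. The assumptions below are those of Jiang et al. (2026) with unit constants, together with a bounded inner range. Some range restriction is needed for a nonlinear polynomial to be Lipschitz.

**Assumption 1.** Each $f_i$ is $1$-Lipschitz and $1$-smooth on $\mathbb B_2$. Each $g_i$ is $1$-Lipschitz with values in $\mathbb B_1$. Also, $F(0)-\inf F\le1$.

**Assumption 2 (Bounded variance).** The three oracle estimates are unbiased and have variance at most $1$.

**Assumption 3 (Average smoothness).** Each of the three estimates $X$ satisfies $\mathbb E\|X(w;\xi)-X(w';\xi)\|^2\le\|w-w'\|^2$.

Expectations are conditional on $i$ for $g_i$ and $\nabla g_i$, and include $i$ for $\nabla h$. These assumptions make $F$ $3$-smooth. We have $E_k\le1$, and Jackson's theorem gives $E_k\le C/k$ (Newman and Shapiro, 1964).

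**Definition 2.** For scalar $f$, let $N_f(m,\epsilon)$ be the least budget of probes with which, in every dimension, some randomized algorithm achieves $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$ on all instances with $f_1=\dots=f_m=f$.

### 4.2 The Proposed Method

Fix $\rho\in(1,2]$. Let $K$ be the largest $k$ with $E_k(\rho)\ge\epsilon/8$, or $K=1$ if there is none. Put $n=K-1$. Choose polynomials $P_i$ of degree at most $n$ that approximate $\nabla f_i$ within $\epsilon/8$ on $\mathbb B_\rho$.

Lemma 2 requires a path independent of the trackers. We therefore keep $R$ groups for each block and **read each group only once**. Until it is read, a group has no influence on the path. Group $a$ has intensity $\lambda q_a$, where

$$
q_a=\frac1{2a(a+1)}+\frac1{2R}.
$$

We also attach an independent uniform label to each probe. This splits the $m$ blocks into $M$ equally likely blocks, for any multiple $M$ of $m$, without changing $F$.

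**Algorithm 1.** Start at $0$ and run $S$ epochs. Each epoch renames the current point $w_0$, erases all trackers, and performs the following for $t=0,\dots,I-1$.

1. **Record.** Make a Poisson number of probes with mean $\lambda M\sum_{a\le R}q_a$, multiplied by $\eta$ if $t\ge1$. Send each probe to group $a$ of its block with probability proportional to $q_a$, and to a uniform tracker in that group. Apply (3).
2. **Read.** Make $B$ new probes if $t=0$, and $\eta B$ otherwise. For the $a$-th read of block $i$ in this epoch, use group $(i,a)$ and the polynomial $P_i$ to form
$$X_t=\nabla h(w_t;\xi)+\nabla g_i(w_t;\xi)^\top\widehat P_t.$$
If $t\ge1$, form $X_{t-1}$ from the same sample and group.
3. **Estimate.** Let $z_0$ be the average of the $X_0$. For $t\ge1$, let $z_t$ be $z_{t-1}$ plus the average of the $X_t-X_{t-1}$.
4. **Move.** Set $w_{t+1}=w_t-\eta z_t/\|z_t\|$, with no move if $z_t=0$.

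Return a uniformly chosen one of the $SI$ points $w_t$. Abort and return $0$ if a block is read more than $R$ times in an epoch, or if the total number of recording probes would exceed $4\lambda MS$.

**Theorem 1.** *Let $\bar m=\max\{m,\epsilon^{-2}\}$. Under Assumptions 1–3, Algorithm 1 with the parameters in Appendix C achieves $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$ using at most*

$$
C\min\{K,\ln\bar m\}^5\,\big(\epsilon^{-3}+\Lambda_\rho(\bar m,\epsilon/8)\big)
$$

*probes.*

**Remark:** The theorem allows different outer functions and vector-valued inner functions. It counts oracle calls only. The method stores Jacobians, so it uses more memory than MSVR.

## 5 Lower Bounds for Every Outer Function

A one-dimensional example already shows that a linear outer gradient does not remove $m$.

**Proposition 1.** *Let $h=0$ and $f(u)=u^2/2$ on $[-1,1]$. For every algorithm making at most $\sqrt m/2$ probes, some instance with $d=1$ satisfying Assumptions 1–3 has $\mathbb E|F'(\widehat w)|>1/16$.*

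**Remark:** This contradicts the linear-gradient parts of Theorems 1 and 4 of Jiang et al. (2026), as bounds on the total number of probes with $B_1=1$. Their proofs replace the stored value $u_{t-1}^i$ by $g_i(w_{t-1};\xi_{t-1}^i)$. This requires block $i$ to have been sampled at step $t-1$.

The general lower bound is as follows.

**Theorem 2.** *Let $f$ be any scalar outer function satisfying Assumption 1. Fix $\rho\in(0,1)$ and let $m\ge\epsilon^{-2}$. For $k\ge2$, write $E=E_k(\rho)$ and $r=1/(2+\log_2(1/E))$. If $rE\ge C\epsilon\sqrt{\ln m}$, then*

$$
N_f(m,\epsilon)\ge c\,r\,\frac m\epsilon\Big(\frac{E^2}{m\epsilon^2}\Big)^{1/k}.\tag{4}
$$

*If also $k\ge4\ln m$, then*

$$
N_f(m,\epsilon)\ge\frac{c\,mk^2}{\epsilon\ln^2m}.\tag{5}
$$

*Consequently, for every $f$,*

$$
N_f(m,\epsilon)\ge c\left(\epsilon^{-3}+\frac{\Lambda_\rho(m,C\epsilon\ln^{3/2}m)}{\ln^3m}\right).\tag{6}
$$

**Remark:** The instances for (4) and (5) have dimension $O(\epsilon^{-1}\ln m)$. The gradient of $h$ is exact, and each sample function is itself bounded, Lipschitz and smooth. Both bounds survive if all $g_i(0)$ and $\nabla g_i(0)$ are supplied free, so they are not an initialization cost.

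## 6 Optimal Rates for Common Outer Functions

In this section constants may depend on $f$, which is scaled to satisfy Assumption 1.

**Theorem 3.** *Let $m\le\epsilon^{-A}$ for an arbitrary fixed $A$.*

1. *If $f$ is a polynomial of degree $k\ge2$, then*
$$N_f(m,\epsilon)=\Theta\big(\epsilon^{-3}+m^{1-1/k}\epsilon^{-1-2/k}\big).$$
*This holds in the larger range $m\le\exp(c\epsilon^{-2})$.*
2. *If $f$ is not a polynomial on $(-1,1)$, the lower bound in part 1 holds for every fixed $k$.*
3. *If $f$ is analytic near $[-1,1]$, then $N_f(m,\epsilon)=\widetilde O(\epsilon^{-3}+m\epsilon^{-1})$. This is tight up to logarithms for $\ln(3+u)$ and $\exp(u-2)$.*
4. *If $f$ is a positive multiple of $u_+^s$, with $s\ge2$ even, and $m\ge\epsilon^{-2}$, then $N_f(m,\epsilon)=\widetilde\Theta(m\epsilon^{-1-2/(s-1)})$.*

**Remark:** Logarithmic outer functions arise in contrastive learning, and the squared hinge in AUC maximization. Existing single-probe theory gives them the same rate. For $m\ge\epsilon^{-2}$, their optimal costs differ by a factor $\widetilde\Theta(\epsilon^{-2})$, and MSVRM-v2 is near-optimal for the squared hinge.

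## 7 Conclusion

The cost of single-probe FCCO is governed by polynomial approximation of the outer function. A fixed power of $m$ can be saved exactly for polynomials, while analyticity saves a factor $\epsilon^{-2}$, up to logarithms, in the term involving $m$. For non-analytic outer functions and $m<\epsilon^{-2}$, our bounds need not match. The lower bounds do not cover oracles that let the algorithm choose blocks or replay samples.

## Appendix A. Proof of Lemma 1

A sum of a Poisson($\mu$) number of independent copies of a vector $X$ has mean $\mu\mathbb EX$ and variance $\mu\mathbb E\|X\|^2$. Hence $\mathbb Eu_0=g(w_0)$, $\operatorname{Var}(u_0)\le2/\mu$ and $\mathbb EV_t=\nabla g(w_t)$. For a unit vector $y$,

$$
\operatorname{Var}(V_ty)\le\frac2\mu+\frac{t\eta^2}{\eta\mu}\le\frac3\mu.
$$

This gives the third bound. Minkowski's inequality gives the second, since the path has length at most one and $(\sqrt2+\sqrt3)^2\le10$. Finally,

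$$
\bar u_t=g(w_0)+\sum_{s=1}^t\nabla g(w_s)(w_s-w_{s-1}).
$$

Each term differs from $g(w_s)-g(w_{s-1})$ by at most $\eta^2/2$, which gives the first bound. ∎

## Appendix B. Proof of Lemma 2

Let $Q$ have degree at most $n'$ and polar form $\mathcal Q$. Let $Y^1,\dots,Y^{n'}$ be independent, with mean $u$ and variance at most $v$. Then

$$
\mathcal Q(Y^1,\dots,Y^{n'})=\sum_{A\subseteq[n']}\frac{(n'-|A|)!}{n'!}\,D^{|A|}Q(u)\big[(Y^l-u)_{l\in A}\big].
$$

Indeed, the right side is symmetric and multi-affine, and it reduces to Taylor's formula on the diagonal. This is the decomposition of Hoeffding (1948). Its terms are orthogonal, so its mean is $Q(u)$. Using $n'!/(n'-j)!\ge(n'/\mathrm e)^j$, we obtain

$$
\mathbb E\|\mathcal Q(Y^1,\dots,Y^{n'})\|^2\le\sum_{j=0}^{n'}\frac{\|D^jQ(u)\|^2}{j!}\Big(\frac{\mathrm ev}{n'}\Big)^j.\tag{7}
$$

For $n'=0$, only the constant term is present. Taking $Q=P$, $n'=n$ and $v=10n/\mu$ proves the first two claims.

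For the increment, put $\Delta^l=u_t^l-u_{t-1}^l$ and $Y^l(s)=u_{t-1}^l+s\Delta^l$. Let $\mathcal Q_y$ be the polar form of $u\mapsto DP(u)[y]$ in $n-1$ variables. By uniqueness of polar forms, the derivative of $\mathcal P$ in one argument in direction $y$ is $\mathcal Q_y/n$. Thus

$$
\widehat P_t-\widehat P_{t-1}=\int_0^1\frac1n\sum_{l=1}^n\mathcal Q_{\Delta^l}\big((Y^{l'}(s))_{l'\ne l}\big)\,ds.
$$

The variables $Y^{l'}(s)$ with $l'\ne l$ are independent of $\Delta^l$. They have variance at most $v$ and a common mean in $\mathbb B_{1+\eta}$. Apply (7) conditionally on $\Delta^l$, noting that $\mathrm ev/(n-1)\le x$ for $n\ge2$. Lemma 1 gives $\mathbb E\|\Delta^l\|^2\le\eta^2(1+nx)$, and Jensen's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 1

If $K=1$, the $P_i$ are constant. Omit the recording step and the abort rule, and the argument below gives cost $O(\epsilon^{-3})$. Assume from now on that $K\ge2$.

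**Parameters.** Write $E_k=E_k(\rho)$, $\delta=(\rho-1)/3$, $\beta_1=1$, and $\beta_k=\min\{1,nE_k\}$ for $k\ge2$. Let $C_*$ be a large constant, and let $M$ be the least multiple of $m$ with $M\ge C_*\epsilon^{-2}$. Set

$$
I=\lceil20/\epsilon\rceil,\qquad \eta=1/I,\qquad S=\lceil8/\epsilon\rceil,\qquad R=\lceil\log_2(20SM/\epsilon)\rceil,
$$

$$
\kappa=\min\{2R,46n^2\},\qquad
\zeta=\max_{1\le k\le K}\Big(\frac{C_*\beta_k^2}{M\epsilon^2}\Big)^{1/k}\le1,\qquad
\lambda=\frac{60n^2\kappa\zeta}{\delta^2}.
$$

Let $B$ be a multiple of $I$ in $[\zeta M/4,\zeta M/2]$. One exists because $\zeta M\ge C_*\epsilon^{-2}\ge4I$. An epoch makes at most $2B\le M$ reads.

**Step 1: derivatives of $P_i$.** We show that on $\mathbb B_{1+\delta}\supseteq\mathbb B_{1+\eta}$,

$$
\|P_i\|\le2,\qquad\|D^jP_i\|\le C(n/\delta)^{j-1}\beta_{j+1}\quad(1\le j\le n).\tag{8}
$$

The first bound is immediate. V. Markov's coefficient inequality states that $|q^{(j)}(0)|\le n^j\max_{[-1,1]}|q|$ when $\deg q\le n$. By Banach (1938), a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal. Together they give, for a polynomial map $Q$ of degree at most $n$,

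$$
\|D^jQ(u)\|\le(n/\delta)^j\sup_{\|u'-u\|\le\delta}\|Q(u')\|.\tag{9}
$$

Subtract from $P_i$ a best approximation of $\nabla f_i$ of degree at most $j-1$. Then (9) yields $\|D^jP_i\|\le2(n/\delta)^jE_{j+1}$.

Next take $u\in\mathbb B_{1+2\delta}$ and unit vectors $y,y'$. The trigonometric polynomial $q(s)=\langle y',P_i(u+\delta y\cos s)\rangle$ satisfies

$$
|q(s+1/n)-q(s)|\le\delta/n+\epsilon/4.
$$

Taylor's formula and Bernstein's inequality $\|q''\|_\infty\le n\|q'\|_\infty$ give $\|q'\|_\infty\le2\delta+n\epsilon/2$. Jackson's bound implies $n\epsilon\le C$, so evaluation at $s=\pi/2$ gives $\|DP_i(u)\|\le C$. Applying (9) to $DP_i[y]$ now yields $\|D^jP_i\|\le C(n/\delta)^{j-1}$ on $\mathbb B_{1+\delta}$. The two estimates prove (8).

**Step 2: independence.** Consider an ideal run that never aborts and has a group of intensity $\lambda q_a$ for every $a\ge1$. By Poisson splitting, the sample sets of distinct trackers are independent. The actual run agrees with the ideal run until it aborts.

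Just before a read, condition on the earlier epochs, the earlier reading probes, and the complete sample sets of all groups already read. This determines the path through $w_t$. The identities of the groups read depend only on the block indices of the reading probes. Therefore, given also the new index $i$, the sample sets of the next group have their original distribution. Lemma 2 applies with the path held fixed.

Define

$$
\bar z_t=\nabla h(w_t)+\frac1m\sum_i\nabla g_i(w_t)^\top P_i(\bar u_t^i).
$$

A term $X_0$ read at step $0$ has conditional mean $\bar z_0$. A later term $X_t-X_{t-1}$ has conditional mean $\bar z_t-\bar z_{t-1}$. Hence $z_t-\bar z_t$ is a sum of martingale differences. Lemma 1 also gives

$$
\|\bar z_t-\nabla F(w_t)\|\le\epsilon/8+\eta/2.\tag{10}
$$

**Step 3: variance.** For group $a$, put $y_a=xn^2/\delta^2=1/(\kappa\zeta q_a)$ and

$$
W_a=1+\sum_{k=2}^K\frac{\beta_k^2y_a^{k-1}}{(k-2)!}.
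$$

Combine Lemma 2 with (8), using $nx\le y_a$ and $(1+y)y^j\le1+2y^{j+1}$. This gives

$$
\mathbb E\|\widehat P_t\|^2\le CW_a,\qquad\mathbb E\|\widehat P_t-\widehat P_{t-1}\|^2\le C\eta^2W_a.
$$

Given its block, the reading sample is independent of the group. Assumptions 2 and 3 therefore bound the expected conditional variance of $X_0$ by $C\,\mathbb EW_a$, and that of $X_t-X_{t-1}$ by $C\eta^2\,\mathbb EW_a$.

At any read, $a-1$ is binomial with mean at most one, so $\mathbb E\mathrm e^{a+1}\le42$. Moreover,

$$
q_a^{-n}\le2^n(a+1)^{2n}\le2^n(2n/\mathrm e)^{2n}\mathrm e^{a+1},
$$

and $q_a^{-1}\le2R$. Thus $\mathbb Eq_a^{-n}\le\kappa^n$. Jensen's inequality gives $\mathbb Ey_a^j\le\zeta^{-j}$ for $j\le n$.

The choice of $\zeta$ ensures $\beta_k^2\zeta^{1-k}\le\zeta M\epsilon^2/C_*$ for $1\le k\le K$. Hence $\mathbb EW_a\le4\zeta M\epsilon^2/C_*$. Summing the martingale variances yields

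$$
\mathbb E\|z_t-\bar z_t\|^2\le\frac{C\zeta M\epsilon^2}{C_*}\Big(\frac1B+\frac{I\eta^2}{\eta B}\Big)\le\Big(\frac\epsilon{16}\Big)^2\tag{11}
$$

for large $C_*$, since $C$ here does not depend on $C_*$.

**Step 4: descent.** Smoothness and the normalized step give

$$
\|\nabla F(w_t)\|\le\frac{F(w_t)-F(w_{t+1})}\eta+2\|z_t-\nabla F(w_t)\|+\frac{3\eta}2.
$$

By (10) and (11), the ideal output has expected gradient norm at most $1/S+3\epsilon/8+5\eta/2\le5\epsilon/8$.

The probability of reading some block more than $R$ times in an epoch is at most $SM/(R+1)!\le\epsilon/20$. Since $\sum_{a\le R}q_a\le1$, the number of recording probes is Poisson with mean at most $2\lambda MS$. By Chebyshev's inequality, it exceeds $4\lambda MS$ with probability at most $\epsilon/20$.

Smoothness and the gap bound give $\|\nabla F(0)\|\le\sqrt6$. Aborting therefore adds less than $\epsilon/4$ to the expected gradient norm.

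**Step 5: cost.** The number of probes is at most $CK^2\kappa\zeta M/\epsilon$, and $\bar m\le M\le C\bar m$. Write $\Lambda=\Lambda_\rho(\bar m,\epsilon/8)$. Since $\beta_k\le KE_k$ for $k\ge2$,

$$
\zeta M/\epsilon\le CK(\epsilon^{-3}+\Lambda).
$$

The cost is thus at most $CK^5(\epsilon^{-3}+\Lambda)$. If $K>\ln\bar m$, the term $k=K$ in (2) gives $\Lambda\ge\bar mK^2/(\mathrm e\epsilon)$. In that case $\zeta\le1$ and $\kappa\le C\ln\bar m$ bound the cost by $C\Lambda\ln\bar m$. ∎

## Appendix D. Proof of Proposition 1

Let $v,s_1,\dots,s_m$ be independent uniform signs. A sample of block $i$ is the function $s_i\sin w$ or the function $\frac12s_iv\cos w$, with equal probabilities. Extend $f$ outside $[-1,1]$ as the Huber function. Assumptions 1–3 hold, and

$$
F'(w)=\frac3{32}\sin2w+\frac v8\cos2w.
$$

For each $w$, the average of $|F'(w)|$ over $v$ is $\max\{\frac3{32}|\sin2w|,\frac18|\cos2w|\}\ge3/40$.

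With probability at least $7/8$, no block is drawn twice. On that event all replies are independent of $v$. Hence $\mathbb E|F'(\widehat w)|\ge\frac78\cdot\frac3{40}>\frac1{16}$ on average over the instances. ∎

## Appendix E. Proof of Theorem 2

Notation introduced here is local to this appendix. Put

$$
\gamma=C_0\epsilon,\qquad\alpha=\gamma/1000,\qquad q=\lceil1000\ln m\rceil,
$$

where the absolute constant $C_0\ge1000$ is fixed in Step 4. The hypothesis and Jackson's bound imply $E\ge\epsilon$, $k\le1/\epsilon\le\sqrt m$ and $r\ge1/(2\ln m)$.

### Step 1: a table that encodes a direction

By Hahn–Banach, there is a signed measure $\nu$ on $[-1,1]$ with total variation norm one that annihilates polynomials of degree at most $k-2$ and satisfies $\int f'(\rho\theta)\,d\nu=E$. Define

$$
\Phi(x)=\int f'(\rho\theta+(1-\rho)x)\,d\nu(\theta),\qquad|x|\le1.
$$

This function is $1$-Lipschitz and bounded by one.

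Starting at zero, move by at most $r$ whenever such a move more than doubles $|\Phi|$. There are at most $\log_2(1/E)$ moves. After changing the sign of $\nu$ if necessary, we reach a point $x_0$ with

$$
|x_0|+r\le1,\qquad\Phi(x_0)\ge E,\qquad\max_{|x-x_0|\le r}|\Phi(x)|\le2\Phi(x_0).
$$

Write $d\nu=s(\theta)\,d\pi$, where $\pi=|\nu|$ and $s=\pm1$. Set

$$
u(\theta)=\rho\theta+(1-\rho)x_0,\qquad r'=(1-\rho)r,\qquad\tau=\frac{\gamma\sqrt q}{r'\Phi(x_0)}.
$$

The hypothesis ensures $\tau\le1$, and hence $\gamma\le\Phi(x_0)$.

Under $P_0$, let $\theta\sim\pi$ and let $J$ be independently uniform on the $2q$ signed coordinate vectors of $\mathbb R^q$. For $v\in\{\pm q^{-1/2}\}^q$, define

$$
dP_v=\big(1-\tau s(\theta)\sqrt q\,\langle v,J\rangle\big)\,dP_0.
$$

This is a probability measure with $\theta$-marginal $\pi$. A *table* consists of $m$ independent rows $(\theta_i,J_i)\sim P_v$. With $\widehat P$ its empirical law, put

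$$
\mathcal R(a,z)=\int f\big(au(\theta)+r'\langle J,z\rangle\big)\,d(\widehat P-P_0),\qquad0\le a\le1,\ \|z\|\le1.
$$

**Lemma 3.** *For each $v$, with probability at least $1/2$ the table is good, meaning that for all $a$ and $z$,*

$$
|\partial_a\mathcal R(a,0)|\le\gamma,\qquad\|\nabla_z\mathcal R(1,z)\|\le3\gamma,\qquad\|\nabla_z\mathcal R(1,z)+\gamma v\|\le\frac\gamma{100}+\|z\|.
$$

*Proof.* First replace $\widehat P$ by $P_v$. Then $\partial_a\mathcal R(a,0)=0$, and coordinate $l$ of $\nabla_z\mathcal R(1,z)$ equals

$$
-\gamma v_l\,\frac{\Phi(x_0+rz_l)+\Phi(x_0-rz_l)}{2\Phi(x_0)}.
$$

This vector has norm at most $2\gamma$ and lies within $\|z\|$ of $-\gamma v$.

It remains to control $\widehat P-P_v$. For a set $\mathcal J$ of values of $J$, let

$$
Z_{\mathcal J}(x)=(\widehat P-P_v)(\theta\le x,\ J\in\mathcal J),\qquad W_{\mathcal J}=|Z_{\mathcal J}(1)|+\int_{-1}^1|Z_{\mathcal J}(x)|\,dx.
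$$

If $\phi$ is $1$-Lipschitz and bounded by one, integration by parts gives

$$
\Big|\int\phi(\theta)\mathbf 1_{J\in\mathcal J}\,d(\widehat P-P_v)\Big|\le W_{\mathcal J}.
$$

Minkowski's inequality gives $\mathbb EW_{\mathcal J}^2\le9P_v(J\in\mathcal J)/m$. By Markov's inequality, with probability at least $1/2$,

$$
W_{\rm all}^2+\sum_JW_{\{J\}}^2\le36/m\le36\epsilon^2.
$$

On this event, the error in $\partial_a\mathcal R(a,0)$ is at most $2W_{\rm all}\le12\epsilon$. Each coordinate of the error in $\nabla_z\mathcal R(1,z)$ involves two values of $J$, so its norm is at most $6\sqrt2\,\epsilon\le\gamma/100$. ∎

### Step 2: the direction is hard to guess

A *sample of row $i$* is, with probability $\rho$, a sign $X$ with mean $\theta_i$. Otherwise it is the vector $J_i$. For a small constant $c_1$, consider either

$$
\lambda=c_1r\Big(\frac{E^2}{m\epsilon^2}\Big)^{1/k},\qquad\text{or, if }k\ge4\ln m,\qquad\lambda=\Big(\frac k{4\ln m}\Big)^2.\tag{12}
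$$

Let $n=\lfloor m\lambda/2\rfloor$. For small $\epsilon$, both choices satisfy $2\le m\lambda\le m^2$, so $n\ge m\lambda/4$.

**Lemma 4.** *Draw $v$ uniformly and then draw a table conditioned on being good. Observe $n$ independent uniform row indices and one sample at each. Any list of $2n$ vectors computed from these observations and independent randomness contains a vector $y$ with $\langle v,y\rangle>\|y\|/2$ with probability at most $1/4$.*

*Proof.* By Lemma 3, it suffices to prove the bound $1/8$ for an unconditioned table. Let $\mathcal I$ be the mutual information between $v$ and the observations.

Replace $n$ by a Poisson($m\lambda$) number, which is at least $n$ with probability at least $1/2$. The resulting information is at least $\mathcal I/2$, and the rows are now observed independently given $v$.

For one row, the numbers $N_\pm$ of observed signs are independent Poisson variables with means $\rho\lambda(1\pm\theta)/2$. The vector $J$ is seen, independently, with probability at most $\min\{1,\lambda\}$. The likelihood ratio of this row's observations relative to $P_0$ is

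$$
1-\tau\,\mathbb E_0[s(\theta)\mid N_+,N_-]\,\sqrt q\,\langle v,J\rangle\,\mathbf 1_{J\text{ seen}}.
$$

Bound relative entropy by $\chi^2$-divergence, and the square of the conditional expectation by its absolute value. We obtain

$$
\mathcal I\le2m\tau^2\min\{1,\lambda\}\,\Delta,\qquad
\Delta=\sup_{|U|\le1}\int\varphi_U\,d\nu,\qquad
\varphi_U(\theta)=\mathbb E_\theta U(N_+,N_-).
$$

*First choice of $\lambda$.* Outcomes with $N_++N_-\le k-2$ contribute a polynomial that $\nu$ annihilates. The other outcomes have probability at most $\lambda^{k-1}$. Since $(c_1r)^k\le c_1^2r^2$,

$$
\mathcal I\le2m\tau^2\lambda^k\le\frac{2C_0^2c_1^2}{(1-\rho)^2}\,q\le\frac q{100}.
$$

*Second choice of $\lambda$.* The Poisson series extends $\varphi_U$ to an entire function with

$$
|\varphi_U(z)|\le\exp\Big(\rho\lambda\Big(\frac{|1+z|+|1-z|}2-1\Big)\Big).
$$

Put $\delta=\lambda^{-1/2}=4\ln m/k\le1$. On the ellipse $z=\cos(\omega+\mathrm i\delta)$, the inner bracket is $\cosh\delta-1\le\delta^2$. Thus $|\varphi_U|\le\mathrm e$ there. By Cauchy's estimate, its $j$-th Chebyshev coefficient is at most $2\mathrm e^{1-j\delta}$ in absolute value. Therefore

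$$
\Delta\le\sum_{j\ge k-1}2\mathrm e^{1-j\delta}\le30km^{-4},
$$

and again $\mathcal I\le q/100$.

For a fixed $y$, Hoeffding's inequality gives $\Pr(\langle v,y\rangle>\|y\|/2)\le\mathrm e^{-q/8}$. A list independent of $v$ thus succeeds with probability at most $m^2\mathrm e^{-q/8}$. Data processing for the success indicator (Fano's inequality) bounds the actual probability by

$$
\frac{\mathcal I+\ln2}{q/8-2\ln m}<\frac18.\qquad∎
$$

### Step 3: a chain of tables

Draw $T$ independent pairs of a direction $v_j$ and a good table $(\theta_{ij},J_{ij})_{i\le m}$, as in Lemma 4. We call pair $j$ *stage $j$*. Write $w=(y_1,\dots,y_T)$ with $y_j\in\mathbb R^q$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\ell_j=\langle v_j,y_j\rangle-\tfrac12\sqrt{\alpha^2+\|y_j\|^2},\qquad
G_j=\psi\Big(1-\sum_{l<j}(2-\ell_l)_+^2\Big),\qquad
\chi_j=G_j-G_{j+1},
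$$

$$
a_j=\psi(5\chi_j-3),\qquad b_j=\psi(5\chi_j-4),\qquad\Pi(y)=\frac y{\sqrt{1+\|y\|^2}}.
$$

The $\chi_j$ are nonnegative and sum to at most one. Hence at most one index has $a_j>0$, and $b_j>0$ implies $a_j=1$.

A sample $\xi$ of block $i$ consists of independent samples $\xi_1,\dots,\xi_T$ of row $i$, one from each table. Set

$$
g_i(w;\xi)=\sum_{j=1}^T
\begin{cases}
a_jX,&\xi_j\text{ is a sign }X,\\
a_jx_0+rb_j\langle J_{ij},\Pi(y_j)\rangle,&\xi_j=J_{ij}.
\end{cases}
$$

The oracle returns this function and its gradient. Its values lie in $[-1,1]$, and its mean is

$$
g_i(w)=\sum_j\big(a_ju(\theta_{ij})+r'b_j\langle J_{ij},\Pi(y_j)\rangle\big).
$$

Let $\bar F(w)$ be the expectation of $f(g_i(w))$ when the rows are instead drawn from $P_0$, with the $v_j$ held fixed. Put

$$
\sigma(x)=\int_0^x\min\{1,x'_+/\alpha\}\,dx',\qquad\tilde\sigma(x)=\sigma(x)-\sigma(x-2).
$$

Then $\tilde\sigma$ is nondecreasing, takes values in $[0,2]$, and has derivative one on $[\alpha,2]$. For an absolute constant $A$, set $T=\lfloor1/(16A\gamma)\rfloor$ and

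$$
H=A\gamma\sum_{j=1}^T\big[\sigma(\|y_j\|-10\alpha)-4G_j\tilde\sigma(\ell_j)\big],\qquad h=H-\bar F.
$$

The oracle returns $\nabla h$ exactly. With $\mathcal R_j$ denoting the residual of table $j$,

$$
F=H+\sum_j\mathcal R_j\big(a_j,b_j\Pi(y_j)\big).\tag{13}
$$

### Step 4: regularity and absence of stationary points

Where $\sum_{l<j}(2-\ell_l)_+^2<1$, every $l<j$ has $\|y_l\|>1$. On this set the sum has gradient norm at most $3$ and, almost everywhere, a block-diagonal Hessian of norm at most $6$. Elsewhere $G_j$ and its gradient vanish.

Thus $G_j$, $a_j$ and $b_j$ have absolute Lipschitz and smoothness constants. By disjointness of supports, so do the sample functions and $\bar F$.

If $b_j=0$, then $\nabla b_j=0$. If $b_j>0$, then $a_j=1$ and $\nabla a_j=0$. Lemma 3, (13) and $\mathcal R_j(0,0)=0$ therefore give

$$
|F-H|\le4\gamma,\qquad\|\nabla(F-H)\|\le C_1\gamma,\tag{14}
$$

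with $C_1$ absolute. Take $A=6C_1+1$. Since $H(0)=0$ and $H\ge-8A\gamma T\ge-1/2$, the initial gap is at most one.

The Hessian of $H$ consists, almost everywhere, of a block-diagonal part of norm $O(A\gamma/\alpha)$ and $T$ further terms of norm $O(A\gamma)$. Also, $\|\nabla H\|=O(A\gamma T)$. So $h$ and all sample functions are $C_2$-Lipschitz and $C_2$-smooth, with an absolute $C_2\ge1$ that does not depend on $C_0$.

**Lemma 5.** *If some $\ell_j<2$, then $\|\nabla F(w)\|\ge\gamma/8$.*

*Proof.* Take the first such $j$, so that $G_j=1$. Write $y=y_j$, $v=v_j$ and $\hat y=y/\|y\|$, with $\hat y=0$ at the origin. We find a direction $e$ in the variable $y$ with $\|e\|\le2$ and $\partial_eF\le-\gamma/4$.

The later gates are nondecreasing in $\ell_j$. Thus, whenever $\partial_e\ell_j\ge0$,

$$
\partial_eH\le A\gamma\big[\sigma'(\|y\|-10\alpha)\langle e,\hat y\rangle-4\tilde\sigma'(\ell_j)\,\partial_e\ell_j\big].\tag{15}
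$$

If $\|y\|\le11\alpha$, then $\chi_j=1$ under small changes of $y$. Lemma 3 and $\|D\Pi(y)-\mathrm{Id}\|\le\frac32\|y\|^2$ give

$$
\|\nabla_y(F-H)+\gamma v\|\le\gamma/40.\tag{16}
$$

There are three cases.

*Case 1: $\ell_j\ge\alpha$.* Take $e=v$. Since $\partial_v\ell_j\ge1/2$, (14) and (15) give $\partial_eF\le-(A-C_1)\gamma\le-\gamma$.

*Case 2: $\ell_j<\alpha$ and $\|y\|\le10\alpha$.* Take $e=v$. Then $\partial_eH\le0$, and (16) suffices.

*Case 3: $\ell_j<\alpha$ and $\|y\|>10\alpha$.* Here $\langle v,\hat y\rangle\le0.65$. Take $e=v-\hat y$, so that

$$
\langle e,v\rangle=-\langle e,\hat y\rangle\ge0.35,\qquad\partial_e\ell_j\ge0.
$$

If $\|y\|\le11\alpha$, then (15) and (16) give $\partial_eF\le-0.3\gamma$. Otherwise, (14) and (15) give $\partial_eF\le(-0.35A+2C_1)\gamma\le-0.35\gamma$. ∎

Compose all functions with $w\mapsto w/C_2$, and take $C_0=\max\{1000,32C_2\}$. The rescaled instance satisfies Assumptions 1–3, and the gradient bound in Lemma 5 becomes at least $4\epsilon$. We continue to describe points in the unscaled coordinates.

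### Step 5: the stages must be found in order

Suppose a query has $\ell_j\le0$. All $G_l$ with $l>j$ vanish nearby, and $\tilde\sigma(\ell_j)=\tilde\sigma'(\ell_j)=0$. Consequently,

$$
\text{the reply is determined by the query, }v_1,\dots,v_{j-1}\text{ and }\xi_1,\dots,\xi_j.\tag{17}
$$

Give the algorithm all of stage 1, which determines every $g_i(0)$ and $\nabla g_i(0)$. If it makes $N$ probes, count its output as a query in probe $N+1$, and let it query zero afterwards.

Set $t_1=1$. For $j\ge2$, let $t_j$ be the first probe $t\ge t_{j-1}$ containing a query with $\ell_j>0$, or $\infty$ if there is none. Call stage $j$ *fast* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+n$.

Every probe before $t_{j-1}$ lies in some interval $[t_{l-1},t_l)$ with $l\le j-1$. By (17), its replies do not involve stage $j$. Condition on the earlier stages, the algorithm's randomness, and the history through the choice of queries in probe $t_{j-1}$. Stage $j$ retains its original law.

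Simulate the next $n$ probes, starting with this one, by answering as though every query had $\ell_j\le0$. By (17), this uses only the row indices, the samples of table $j$, and data independent of stage $j$. The simulated and actual queries agree up to and including probe $t_j$.

A query with $\ell_j>0$ has $\langle v_j,y_j\rangle>\|y_j\|/2$. Lemma 4 therefore shows that stage $j$ is fast with probability at most $1/4$. The conditioning fixes the first row index, which is harmless because the rows are exchangeable.

By Markov's inequality, with probability at least $1/2$ at most half of stages $2,\dots,T$ are fast. On this event $t_T\ge1+(T-1)n/2$. If $N<(T-1)n/2$, the output then has $\ell_j\le0$ for some $j$, so its gradient norm is at least $4\epsilon$.

The expected gradient norm thus exceeds $\epsilon$ on some instance. Hence $N_f(m,\epsilon)\ge cm\lambda/\epsilon$, and the choices in (12) prove (4) and (5).

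### Step 6: proof of (6)

Consider an index $k$ with $E_k(\rho)\ge C\epsilon\ln^{3/2}m$. Then $r\ge1/(2\ln m)$, so the hypothesis of (4) holds for large $C$. Use (4) if $k<4\ln m$. Otherwise use (5) and $E_k^2/(m\epsilon^2)\le1$. In both cases $N_f$ is at least $c/\ln^3m$ times the corresponding term of $\Lambda_\rho(m,C\epsilon\ln^{3/2}m)$.

Arjevani et al. (2023, Theorem 3) show that randomized algorithms querying two points per sample need $\Omega(\epsilon^{-3})$ samples to find an $\epsilon$-stationary point, under unit initial gap, gradient variance and mean-squared smoothness. Taking $g_i\equiv0$ gives $N_f(m,\epsilon)\ge c\epsilon^{-3}$ for every $m$. Combining the bounds proves (6). ∎

## Appendix F. Proof of Theorem 3

When $m<\epsilon^{-2}$, the lower bounds in parts 1–3 follow from $N_f\ge c\epsilon^{-3}$. We assume $m\ge\epsilon^{-2}$ in their remaining proofs.

**Part 1.** We have $K\le k$, so

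$$
\Lambda_2(\bar m,\epsilon/8)=O\big(\bar m\epsilon^{-1}(\bar m\epsilon^2)^{-1/k}\big).
$$

Theorem 1 gives the upper bound. Since $E_k(1/2)$ and $r$ are positive constants, (4) gives the lower bound whenever $\epsilon\sqrt{\ln m}\le c$.

**Part 2.** There is $\rho<1$ such that $f$ is not a polynomial on $[-\rho,\rho]$. Then $E_k(\rho)>0$ for every $k$, and (4) applies for small $\epsilon$.

**Part 3.** The approximation errors of an analytic function decay geometrically (DeVore and Lorentz, 1993). For some $\rho>1$, this gives $K=O(\ln(1/\epsilon))$. Since $\Lambda_\rho(\bar m,\epsilon/8)\le C\bar mK^2/\epsilon$, the upper bound follows.

For the lower bound, take a $(k-1)$-th finite difference of $f'$ with step $1/k$ inside $[-1/2,1/2]$. It annihilates polynomials of degree at most $k-2$, so

$$
E_k(1/2)\ge(2k)^{1-k}\min_{|u|\le1/2}|f^{(k)}(u)|.
$$

For both stated functions, this is at least $k^{-2k}$ when $k$ is large. Choose

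$$
k=\Big\lfloor\frac{\ln(1/\epsilon)}{4\ln\ln(1/\epsilon)}\Big\rfloor.
$$

Then $E_k(1/2)\ge\sqrt\epsilon$ and $m^{-1/k}\ge(\ln(1/\epsilon))^{-5A}$. Inequality (4) gives $N_f=\widetilde\Omega(m/\epsilon)$.

**Part 4.** The derivative $f'$ is a multiple of $u^{s-1}+|u|^{s-1}$. For odd $s-1$, the best degree-$k$ approximation error of $|u|^{s-1}$ on a fixed symmetric interval is $\Theta(k^{1-s})$ (Bernstein, 1938).

Hence $K=O(\epsilon^{-1/(s-1)})$, and Theorem 1 gives the upper bound. For the lower bound, apply (5) with $\rho=1/2$ and

$$
k=\big\lfloor c(\epsilon\ln^{3/2}m)^{-1/(s-1)}\big\rfloor,
$$

which exceeds $4\ln m$ for small $\epsilon$. ∎
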